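# The Data Savings of Logit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Beck, Bar-Sinai and Levi showed that when one feature determines the label and the rest are noise, a convex logit penalty such as label smoothing halves the number of samples needed for perfect generalization. We determine how large this saving can be made. With two classes it never exceeds a factor of two, for any noise distribution and any target alignment with the signal. Specifically, plain cross-entropy on $N$ samples is stochastically at least as well aligned as logit regularization on $1+\mathrm{Bin}(N-1,\frac12)$ samples. The Cover–Wendel formula is an equality case. The factor two also limits gains in test accuracy for spherically symmetric noise and, asymptotically, for anisotropic Gaussian noise. With $K$ classes, the largest possible saving is exactly a factor of $K$. We prove the upper bound and construct noise on which logit regularization is perfect with $n$ samples while cross-entropy is near chance with $(K-\varepsilon)n$.

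## 1 Introduction

A convex penalty on the logits gives every training sample a finite target. Beck et al. (2026) showed that this replaces margin maximization by clustering around the targets. In their noiseless-feature model, the regularized classifier recovers the signal exactly from $d$ samples in dimension $d$, while unregularized cross-entropy needs about $2d$. Between these thresholds they observe grokking.

This factor of two comes from counting dichotomies of points in general position, and it concerns exact recovery only. One might hope for larger savings elsewhere. Noise can be sparse, heavy-tailed or strongly anisotropic, a classifier can be useful long before it is exact, and most tasks have many classes.

We show that, for balanced labels independent of the noise, only the number of classes can raise the factor. The reason is combinatorial. Cross-entropy ignores the signal when the noise can *separate* the labels cheaply, and logit regularization ignores it when the noise can *interpolate* them cheaply. Noise that separates many labelings must shatter many subsets, and on a shattered subset it interpolates every labeling at no greater cost. Our contributions are:

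- **A factor-two limit.** We prove a finite-sample comparison of the two learning curves that holds for every noise distribution (Theorem 3.3). It also bounds every other method whose weights stay in the span of the data.
- **From alignment to accuracy.** The limit holds for test accuracy under spherically symmetric noise, and asymptotically under anisotropic Gaussian noise. In the isotropic Gaussian model it holds for *all* learning algorithms (Section 4).
- **The sharp multi-class factor.** With $K$ classes the saving is at most $K$ (Theorem 5.3), and no smaller constant works (Theorem 5.4). The upper bound extends to noise that is correlated with the label.

## 2 Related Work

**Logit Regularization.** Our starting point is the threshold shift of Beck et al. (2026). Earlier, Puli et al. (2023) proved that uniform-margin classifiers recover a perfectly predictive feature once $N>d$, in a model where max-margin classifiers follow a shortcut. These works exhibit advantages over cross-entropy. To our knowledge, no distribution-free limit on the advantage was known.

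**Margins and Interpolation.** The threshold $2d$ is due to Wendel (1962) and Cover (1965), and Beck et al. (2025) tied it to grokking. For isotropic features, the max-margin and minimum-norm interpolating classifiers coincide when $d\gtrsim N\log N$ (Muthukumar et al., 2021; Ardeshir et al., 2021). Wang et al. (2021) give a multi-class version. For Gaussian mixtures in the proportional limit, the square loss is the best convex loss (Mai and Liao, 2019; Taheri et al., 2020). Our main comparisons need no assumption on dimension, tails or general position.

**Shattering.** Our main tool is Pajor's (1985) form of the Sauer–Shelah lemma. The step from shattering with a margin to a lower $\ell_1$ estimate is classical (Elton, 1983; Pajor, 1985; Mendelson and Schechtman, 2004). We use it to compare the laws of two trained classifiers.

## 3 The Factor-Two Limit

### 3.1 Setup: Two Hulls

We begin with the binary, zero-bias model of Beck et al. (2026), with no noise along the signal ($\sigma_f=0$):
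$$x=(y\mu_f,\ \xi)\in\mathbb R\times\mathbb R^{d-1}.$$
Here $\mu_f>0$, the label $y$ is uniform on $\{\pm1\}$, and $\xi$ is independent of $y$ with an **arbitrary** law. The $N$ training samples are i.i.d., and $V$ denotes their span.

The per-sample loss is $\ell(z)=(1-\alpha)\log(1+e^{-z})+\alpha f(z)$, evaluated at $z=yS^\top x$. For $\alpha>0$ we assume, as they do, that $\ell$ has a unique minimizer $z^*>0$. We compare two classifiers:

- $S_{\rm LR}$ is the minimum-norm minimizer of the regularized training loss. Gradient descent from zero stays in $V$, so it can converge to no other minimizer.
- $S_{\rm CE}$ is the max-margin classifier, the limiting direction of gradient descent at $\alpha=0$ (Soudry et al., 2018).

Their *alignments* $\rho_{\rm LR}(N)$ and $\rho_{\rm CE}(N)$ are their cosines with the signal axis $e_1$.

**Lemma 3.1 (Two hulls).** *Let $p_{\rm LR}$ and $p_{\rm CE}$ be the points nearest the origin in the affine hull and in the convex hull of $y_1\xi_1,\dots,y_N\xi_N$, respectively. Each classifier is a positive multiple of the corresponding $(\mu_f,p)$, so*
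$$\rho=\mu_f\big/\sqrt{\mu_f^2+\|p\|^2}.$$
*No vector in $V$ has larger alignment than $S_{\rm LR}$.*

*Proof.* The vector $z^*e_1/\mu_f$ puts every signed logit at $z^*$. The minimizers are therefore the vectors with these same logits, and the shortest is $(z^*/\mu_f)P_Ve_1$, where $P_V$ is the orthogonal projection onto $V$. This vector maximizes the cosine with $e_1$ over $V$. The vectors of $V$ with first coordinate $\mu_f$ are exactly the $(\mu_f,p)$ with $p$ in the affine hull, which proves the claims about $S_{\rm LR}$.

The point of $\operatorname{conv}\{y_ix_i\}$ nearest the origin is $c=(\mu_f,p_{\rm CE})$. The unit vector $c/\|c\|$ has margin $\|c\|$, and any other unit vector $w$ has margin at most $w^\top c<\|c\|$. ∎

Thus both alignments are nondecreasing as samples are added, and $\rho_{\rm CE}\le\rho_{\rm LR}$ on every dataset. Other losses, minibatching, momentum, weight decay and early stopping all keep zero-initialized weights in $V$, so none of them improves on $\rho_{\rm LR}$.

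### 3.2 Comparison of the Learning Curves

A family $F\subseteq\{\pm1\}^m$ *shatters* $B\subseteq[m]$ if every sign pattern on $B$ is the restriction of a member of $F$. A nonempty family shatters the empty set.

**Lemma 3.2 (Pajor, 1985).** *Every $F\subseteq\{\pm1\}^m$ shatters at least $|F|$ subsets of $[m]$.*

**Theorem 3.3 (Factor two).** *For every noise distribution, every $N\ge1$ and every $t\in(0,1]$,*
$$\mathbb P\big(\rho_{\rm CE}(N)\ge t\big)\ \ge\ 2^{1-N}\sum_{n=1}^N\binom{N-1}{n-1}\,\mathbb P\big(\rho_{\rm LR}(n)\ge t\big).\tag{1}$$

*Proof.* Put $D=\mu_f\sqrt{t^{-2}-1}$, so that $\rho<t$ if and only if $\|p\|>D$. Condition on $\xi_1,\dots,\xi_N$, and let $F$ be the set of labelings for which $\|p_{\rm CE}\|>D$. For $y\in F$, the unit vector $u=p_{\rm CE}/\|p_{\rm CE}\|$ satisfies $y_iu^\top\xi_i>D$ for all $i$.

Suppose $F$ shatters a nonempty set $B$. Given a nonzero $c\in\mathbb R^B$, choose $y\in F$ with $y_ic_i=|c_i|$ on $B$. Its vector $u$ gives
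$$\Big\|\sum_{i\in B}c_i\xi_i\Big\|\ \ge\ \sum_{i\in B}|c_i|\,y_iu^\top\xi_i\ >\ D\|c\|_1.\tag{2}$$
For any labeling $y'$, every point of the affine hull of $\{y'_i\xi_i\}_{i\in B}$ has the form $\sum c_i\xi_i$ with $\|c\|_1\ge1$. Hence logit regularization trained on $B$ has alignment below $t$, whatever the labels.

It remains to count shattered sets. Since $F=-F$, exactly $|F|/2$ members of $F$ have $y_1=1$. By Lemma 3.2 they shatter at least $|F|/2$ sets $B'\subseteq\{2,\dots,N\}$. Their negatives shatter the same sets, so $F$ shatters each $B'\cup\{1\}$. Therefore
$$\mathbb P\big(\rho_{\rm CE}(N)<t\mid\xi\big)=\frac{|F|}{2^N}\le 2^{1-N}\sum_{B\ni1}\mathbf 1\{F\text{ shatters }B\}.$$
By the previous paragraph, the term for $B$ has expectation at most $\mathbb P(\rho_{\rm LR}(|B|)<t)$. Taking expectations and then complements gives (1). ∎

**Equality.** Suppose $\xi$ has a density. Then, almost surely, $\rho_{\rm LR}(n)=1$ exactly when $n\ge d$. At $t=1$ the right side of (1) is thus $\mathbb P(\mathrm{Bin}(N-1,\frac12)\ge d-1)$. By Wendel's theorem, this is the probability that the convex hull contains the origin, which is the left side. So the case studied by Beck et al. (2026) is extremal for every $N$ and $d$.

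**Small signal noise.** Suppose the signed signal coordinates vary in $[a,b]$, with $a>0$. Then (1) still holds after replacing $t$ by $at/b$ on the left. To see this, run the proof with $D=b\sqrt{t^{-2}-1}$. If $y\notin F$, the nearest point of $\operatorname{conv}\{y_ix_i\}$ has norm at most $b/t$ and first coordinate at least $a$. If $B$ is shattered, (2) shows that every vector in the span of its samples has alignment below $t$.

### 3.3 Consequence: Sample Complexity and Grokking

For $\delta\in(0,1)$, write
$$\nu_\delta(n)=n+\sqrt{2n\log(1/\delta)}+2\log(1/\delta).$$
By Chernoff's bound, a binomial variable with mean at least $\nu_\delta(n)$ is at least $n$ with probability at least $1-\delta$. Since $\rho_{\rm LR}$ is monotone in the sample, (1) gives the following.

**Corollary 3.4.** *If $N\ge2\nu_\delta(n)$, then for every $t\in(0,1]$,*
$$\mathbb P(\rho_{\rm CE}(N)\ge t)\ge(1-\delta)\,\mathbb P(\rho_{\rm LR}(n)\ge t).$$

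Beck et al. (2026) attribute grokking to a slow passage from $S_{\rm CE}$ to $S_{\rm LR}$. Any alignment that this passage reaches with $n$ samples is already reached by $S_{\rm CE}$ with $2n+O(\sqrt n)$. Measured as a ratio of sample sizes, their window $1/2<d/N<1$ is as wide as any noise distribution allows.

## 4 From Alignment to Accuracy

By Lemma 3.1, the test accuracy of either trained classifier is $\mathcal A=\mathbb P_{y,\xi}(\mu_f^2+y\,p^\top\xi>0)$.

### 4.1 Isotropic Noise

**Corollary 4.1.** *If $\xi$ is spherically symmetric, then (1) and Corollary 3.4 hold with $\mathcal A$ in place of $\rho$.*

*Proof.* In this case $\mathcal A$ is a nonincreasing function of $\|p\|$. It is therefore the same nondecreasing function of $\rho$ for both classifiers, and such functions preserve stochastic order. ∎

For isotropic Gaussian noise, even nonlinear classifiers do no better. To make this statement meaningful, the signal axis must be hidden from the learner.

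**Proposition 4.2 (All algorithms).** *Let $\xi\sim\mathcal N(0,\sigma_n^2I)$ with $\sigma_n>0$, and apply one unknown, uniformly random rotation to all inputs. Every learning rule with $n\ge1$ samples has expected test accuracy at most $\mathbb E\mathcal A_{\rm LR}(n+2)$. If $n\le d-3$, the bound improves to $\mathbb E\mathcal A_{\rm LR}(n)$.*

The proof is in Appendix A. With Corollary 4.1, it shows that no algorithm saves more than a factor $2+o(1)$ over plain cross-entropy in this model.

### 4.2 Anisotropic Gaussian Noise

For $\xi\sim\mathcal N(0,\Sigma)$ we have $\mathcal A=\Phi(\mu_f^2/\sqrt{p^\top\Sigma p})$, where $\Phi$ is the normal distribution function. Alignment no longer determines accuracy, but the limit persists.

**Theorem 4.3 (Any spectrum).** *Let $n\to\infty$ with $\mu_f$ fixed, $d=O(n)$ and $\|\Sigma\|_{\rm op}=O(1)$. Train logit regularization on $n$ samples and cross-entropy on $2n$. Then*
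$$p_{\rm CE}^\top\Sigma\,p_{\rm CE}\le\tfrac12\,p_{\rm LR}^\top\Sigma\,p_{\rm LR}+o_P(1),$$
*and consequently $\mathcal A_{\rm CE}(2n)\ge\mathcal A_{\rm LR}(n)-o_P(1)$.*

The proof is in Appendix B.

## 5 The Multi-class Setting

### 5.1 Setup

Let $y\in[K]$ and $x=(e_y,\xi)$, so that the class signals are orthonormal. A common signal amplitude can be removed by rescaling, and a trained bias is a constant coordinate of $\xi$. We allow any joint law such that, for some $\pi_0>0$,
$$\mathbb P(y=k\mid\xi)\ge\pi_0\quad\text{almost surely, for all }k.\tag{3}$$
Uniform labels independent of the noise give $\pi_0=1/K$. A shortcut that matches a binary label 90% of the time, as in Puli et al. (2023), gives $\pi_0=0.1$.

The logits are $Wx$, where $W$ has rows $w_k$. Predictions depend only on $\Pi W$, where $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The ideal classifier is $W^*=(\Pi,0)$, with $\|W^*\|_F^2=K-1$. The alignment $\rho$ is the Frobenius cosine between $\Pi W$ and $W^*$.

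As in Beck et al. (2026), the regularized loss of class $k$ has a finite minimizer, whose centered part is uniquely $z^*\Pi e_k$ with $z^*>0$. The signal alone attains all these targets. Hence, after centering and scaling, the minimum-norm minimizer is $W_{\rm LR}=W^*P_V$. This is the shortest solution of $Wx_i=\Pi e_{y_i}$, and
$$\rho_{\rm LR}^2=\|W_{\rm LR}\|_F^2/(K-1).\tag{4}$$
This quantity is nondecreasing as samples are added. We set $\rho_{\rm LR}(0)=0$.

Cross-entropy selects the matrix $W_{\rm CE}$ of least Frobenius norm with $(w_{y_i}-w_k)^\top x_i\ge1$ for all $k\ne y_i$ (Soudry et al., 2018; Lyu and Li, 2020). The KKT conditions give
$$W_{\rm CE}=\sum q_{ik}(e_{y_i}-e_k)x_i^\top,\qquad\|W_{\rm CE}\|_F^2=\sum q_{ik}.$$
Since $W^*$ meets every constraint with equality, $\langle W_{\rm CE},W^*\rangle=\sum q_{ik}$ too. The rows of $W_{\rm CE}$ sum to zero, so
$$\rho_{\rm CE}^2=\frac{\|W_{\rm CE}\|_F^2}{K-1}=\binom K2^{-1}\sum_{j<k}T_{jk},\qquad T_{jk}=\tfrac12\|w_j-w_k\|^2.\tag{5}$$

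### 5.2 The Factor-$K$ Limit

We compare (4) and (5) through the worst-case cost of interpolating with noise and an offset. For $B\subseteq[N]$, define
$$M(B)=\max_{c\in[-1,1]^B}\ \min\Big\{b^2+\tfrac12\|u\|^2:\ b+u^\top\xi_i=c_i\text{ for }i\in B\Big\},\qquad\tau(B)=\frac{M(B)}{1+M(B)}.$$
If one of these systems has no solution, set $M(B)=\infty$ and $\tau(B)=1$.

**Lemma 5.1.** *For every labeling, logit regularization trained on $B$ has $\rho_{\rm LR}^2\le\tau(B)$.*

*Proof.* We may assume $M=M(B)<\infty$. The minimizing pair $(b,u)$ is linear in $c$. Taking $c_i=s_{y_i}$ for $s\in\mathbb R^K$, we can therefore write $b=h^\top s$ and $u=U^\top s$. Then $h+U\xi_i=e_{y_i}$ on $B$, and
$$2(h^\top s)^2+\|U^\top s\|^2\le2M\qquad\text{for all }s\in\{\pm1\}^K.\tag{6}$$

We claim there is a random sign vector $s$ whose matrix $C=\mathbb E\,ss^\top$ satisfies
$$C\succeq\frac2{K-1}\Pi,\qquad h^\top Ch\ge\frac K{K-1}\|\Pi h\|^2.\tag{7}$$
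For $K=2$, take $s=(1,-1)$.

Let $K\ge3$. A uniformly permuted sign vector with $|\sum_k s_k|\le1$ has off-diagonal second moments $-1/K$ for odd $K$ and $-1/(K-1)$ for even $K$. Mixing with independent signs if needed gives a vector $s'$ for which they equal $-1/K$. Its second-moment matrix is $\Pi+I/K\succeq\frac{K+1}K\Pi$. Let $s=\operatorname{sign}(h)$, with $\operatorname{sign}(0)=1$, with probability $\theta=(K-1)^{-2}$, and let $s=s'$ otherwise. Then
$$C\succeq(1-\theta)\frac{K+1}K\Pi=\frac{(K-2)(K+1)}{(K-1)^2}\Pi\succeq\frac2{K-1}\Pi.$$
Put $\Delta=\sum_{j\ne k}h_jh_k$. Since $\sum_{j\ne k}|h_jh_k|\ge-\Delta$,
$$h^\top Ch\ge\|h\|^2-\Big(\frac{1-\theta}K+\theta\Big)\Delta=\|h\|^2-\frac\Delta{K-1}=\frac K{K-1}\|\Pi h\|^2.$$
This proves (7).

Averaging (6) over $s$ now gives $K\|\Pi h\|^2+\|\Pi U\|_F^2\le(K-1)M$. With $\tau=\tau(B)$, the matrix
$$W=\tau\,(\Pi,\ 0)+(1-\tau)\,(\Pi h\mathbf 1^\top,\ \Pi U)$$
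satisfies $Wx_i=\Pi e_{y_i}$ on $B$. Its two terms are orthogonal, so
$$\|W\|_F^2\le(K-1)\big(\tau^2+(1-\tau)^2M\big)=(K-1)\tau.$$
The lemma follows from (4). ∎

**Lemma 5.2.** *Let $B$ contain each index independently with probability $\pi_0$, independently of the noise. For each $j<k$, the variable $T_{jk}$ stochastically dominates $\tau(B)$.*

*Proof.* Since $0\le\tau\le1$, it suffices to show $\mathbb P(T_{jk}\le t)\le\mathbb P(\tau(B)\le t)$ for $0\le t<1$. Condition on the noise, and define the compact convex set
$$\mathcal C=\Big\{(b+u^\top\xi_i)_{i\le N}:\ b^2+\tfrac12\|u\|^2\le\tfrac t{1-t}\Big\}.$$

Suppose $T_{jk}\le t$. Write $w_j-w_k=(a,u)$, and put $\beta=(a_j-a_k)/2$ and $b=(a_j+a_k)/2$. Then $\beta^2+b^2+\frac12\|u\|^2\le t$, so $\beta<1$. The margin constraints say that $b+u^\top\xi_i$ is at least $1-\beta$ on class $j$ and at most $-(1-\beta)$ on class $k$. Moreover,
$$\frac{b^2+\frac12\|u\|^2}{(1-\beta)^2}\le\frac{t-\beta^2}{(1-\beta)^2}\le\frac t{1-t},$$
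where the last step is equivalent to $(t-\beta)^2\ge0$. So $\mathcal C$ contains a vector that is at least $1$ on class $j$ and at most $-1$ on class $k$.

By (3), the labels can be generated as follows. Put each index into a set $J$ independently with probability $2\pi_0$. Label the members of $J$ as $j$ or $k$ by fair signs, and draw the other labels from their residual laws. Let $F$ be the set of $\epsilon\in\{\pm1\}^J$ for which some $z\in\mathcal C$ has $\epsilon_iz_i\ge1$ on $J$. By Lemma 3.2,
$$\mathbb P(T_{jk}\le t\mid\xi,J)\le2^{-|J|}|F|\le\mathbb P(F\text{ shatters }B\mid\xi,J),$$
where $B$ is a uniformly random subset of $J$. This $B$ has the law in the statement.

If $F$ shatters $B$, then $\max_{z\in\mathcal C}\sum_{i\in B}c_iz_i\ge\|c\|_1$ for every $c\in\mathbb R^B$. Comparing support functions, the projection of $\mathcal C$ to $\mathbb R^B$ contains $[-1,1]^B$. Hence $\tau(B)\le t$. ∎

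**Theorem 5.3 (Factor $K$).** *Assume (3), and let $L\sim\mathrm{Bin}(N,\pi_0)$ be independent of the data. For every $t\in(0,1]$,*
$$\mathbb E\rho_{\rm CE}^2(N)\ge\mathbb E\rho_{\rm LR}^2(L),\qquad\mathbb P\big(\rho_{\rm CE}(N)<t\big)\le\binom K2\,\mathbb P\big(\rho_{\rm LR}(L)<t\big).$$
*In particular, for uniform labels independent of the noise,*
$$N\ge K\nu_\delta(n)\quad\Longrightarrow\quad\mathbb E\rho_{\rm CE}^2(N)\ge(1-\delta)\,\mathbb E\rho_{\rm LR}^2(n).$$

*Proof.* By Lemmas 5.1 and 5.2, each $T_{jk}$ stochastically dominates $\rho_{\rm LR}^2(L)$. Taking expectations in (5) gives the first inequality. If $\rho_{\rm CE}<t$, then some $T_{jk}<t^2$, and a union bound gives the second. The last claim follows as in Corollary 3.4. ∎

### 5.3 Noise That Attains the Limit

Logit regularization can exploit a linear relation among noise vectors whatever the signs of its coefficients. An isolated relation constrains cross-entropy only if those signs match the labels. We build noise whose relations are rare and long, so that a match is very unlikely.

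**Theorem 5.4 (Sharpness).** *Fix $K\ge2$ and $\varepsilon\in(0,1)$, with uniform labels independent of the noise. For arbitrarily large $n$ there is a noise law, a mixture of centered Gaussians with overall covariance proportional to the identity, for which each of the following has probability at least $1-\varepsilon$:*

1. *Logit regularization on $n$ samples has $\rho_{\rm LR}=1$, and hence test accuracy $1$.*
2. *For every $N$ with $n\le N\le(K-\varepsilon)n$, cross-entropy on the first $N$ samples has $\rho_{\rm CE}\le\varepsilon$ and test accuracy at most $1/K+\varepsilon$.*

*Proof.* Split $m(r-1)$ noise coordinates into $m$ blocks of size $r-1$, and put $\eta=\varepsilon/2$. Let $\xi=\sigma_n\zeta$, where $\zeta$ has one of two types:

- With probability $1-\eta$ it is *dense*: standard Gaussian on all coordinates.
- With probability $\eta$ it is *sparse*: standard Gaussian on one uniformly chosen block, and zero elsewhere.

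Set $n=\lceil(r\cdot r!)^{1/r}m^{1-1/r}/\eta\rceil$. We choose $r$ large, then $m$ large, then $\sigma_n$ large.

**Occupancy.** Call a block *full* if it receives exactly $r$ sparse samples. Fix $\kappa>0$ and take $N=\lfloor\kappa n\rfloor$. With $(a)_j$ denoting a falling factorial, the $j$th factorial moment of the number of full blocks is
$$(m)_j\,\frac{(N)_{jr}}{(r!)^j}\Big(\frac\eta m\Big)^{jr}\Big(1-\frac{j\eta}m\Big)^{N-jr}\ \longrightarrow\ (r\kappa^r)^j\qquad(m\to\infty).$$
So this number is asymptotically Poisson with mean $r\kappa^r$. The expected number of blocks with more than $r$ samples is $O(m^{-1/r})$.

Almost surely, the vectors in a full block satisfy exactly one relation $\sum q_i\zeta_i=0$, up to scale, and every $q_i$ is nonzero. By Gaussian rotation invariance, the line spanned by $q$ is uniformly distributed. It is independent of the labels.

**Logit regularization succeeds.** Take $\kappa=1$. Each full block puts the vector $(\sum q_ie_{y_i},0)$ in $V$. For large $r$, the block contains all $K$ labels with probability at least $1/2$. In that case $\sum q_ie_{y_i}$ almost surely avoids any given proper subspace of $\mathbb R^K$. So $K$ such blocks almost surely give $\mathbb R^K\times\{0\}\subseteq V$, and then $W_{\rm LR}=W^*$. The number of such blocks is asymptotically Poisson with mean at least $r/2$. This proves the first claim for large $r$ and $m$.

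**The noise still separates the labels.** Take $\kappa=K-\varepsilon$. Call a full block *obstructing* if its labels are constant on $\{i:q_i>0\}$ and constant on $\{i:q_i<0\}$. This has probability at most $K^{2-r}$. The limiting expected number of obstructing blocks is thus at most $rK^2(\kappa/K)^r$, which tends to zero as $r\to\infty$. Hence, for large $r$ and $m$, the following event $E$ has probability at least $1-\varepsilon/2$: no block is obstructing, no block has more than $r$ samples, and all classes occur among the first $n$ samples.

Let $C_k=\{z:z_k>z_l\text{ for all }l\ne k\}$. We claim that, almost surely on $E$, some matrix $U$ has $U\zeta_i\in C_{y_i}$ for all $i$. The blocks can be treated separately, and those with fewer than $r$ samples contain linearly independent vectors.

In a full block we need points $z_i\in C_{y_i}$ with $\sum q_iz_i=0$. Suppose there are none. Separating the open convex cone $\sum q_iC_{y_i}$ from the origin gives $a\ne0$ with $q_ia^\top z\ge0$ on $C_{y_i}$ for each $i$. The closure of $C_{y_i}$ contains $\pm\mathbf 1$ and all $-e_l$ with $l\ne y_i$. So $y_i$ is the only positive coordinate of $q_ia$. Then $y_i$ depends only on the sign of $q_i$, and the block is obstructing, a contradiction.

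Finally, $N<m(r-1)$ for large $m$, so the dense vectors are linearly independent modulo the sparse ones. Their logits can be assigned freely, which proves the claim.

**Cross-entropy fails.** On $E$, fix any sample size in the stated range. Let $U_0$ be the shortest matrix giving all the $\zeta_i$ margin at least $1$. Write $W_{\rm CE}=(A,U/\sigma_n)$. Comparison with $(0,U_0/\sigma_n)$ gives
$$\sigma_n^2\|A\|_F^2+\|U\|_F^2\le\|U_0\|_F^2.$$
As $\sigma_n\to\infty$, it follows that $A\to0$, and $\rho_{\rm CE}\to0$ by (5). Every limit point of $U$ is feasible and no longer than $U_0$, so $U\to U_0$.

The rows of $U_0$ are distinct, because every class occurs. On a dense test point, the prediction therefore converges almost surely to $\arg\max_k(U_0\zeta)_k$, which is independent of the label. The limit superior of the test accuracy is thus at most $1/K+\eta$. There are finitely many sample sizes, so one sufficiently large $\sigma_n$ gives the second claim. ∎

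In this example $n\ll d$. Without general position, logit regularization can recover the signal exactly far beyond the threshold $d/N=1$.

## 6 Conclusion

With a noiseless signal and $K$ balanced classes independent of the noise, logit regularization saves at most a factor of $K$ in samples, and this constant is sharp. For two classes, the halving found by Beck et al. (2026) cannot be improved by another penalty, noise distribution or alignment target. In their Gaussian model it cannot be improved by any algorithm.

**Limitations and Future Work.** The distribution-free bounds concern alignment. We transfer them to intermediate accuracy levels only for two classes, with spherically symmetric or Gaussian noise. We do not treat unbounded noise along the signal, non-orthogonal class signals or learned features. For label-correlated noise, Theorem 5.3 bounds the saving by $1/\pi_0$, and we do not know the best constant when $\pi_0<1/K$.

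## Appendix A: Proof of Proposition 4.2

If $n\ge d-2$, then $\mathcal A_{\rm LR}(n+2)=1$ and there is nothing to prove. Since $\mathcal A_{\rm LR}$ is monotone in the sample, it suffices to show that $S_{\rm LR}$ is a Bayes rule when $n\le d-3$.

Let $v$ be the random signal axis, and condition on the signed training samples $y_ix_i$. The training labels are independent of these and of $v$, so they carry no further information. The projection $\hat v=P_Vv$ is determined by the equations $\hat v^\top y_ix_i=\mu_f$, and is a positive multiple of $S_{\rm LR}$. Almost surely $\|\hat v\|<1$. By rotation invariance, the posterior law of $v$ is that of
$$\hat v+\sqrt{1-\|\hat v\|^2}\;\omega,$$
with $\omega$ uniform on the unit sphere of $V^\perp$.

A coordinate of $\omega$ has density proportional to $(1-u^2)^{(d-n-3)/2}$ on $(-1,1)$. So for $x\notin V$, the posterior density $k_x$ of $v^\top x$ is symmetric and unimodal about $\hat v^\top x$. It is also bounded by a constant times $1/\|P_{V^\perp}x\|$.

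Let $g\sim\mathcal N(0,\sigma_n^2I_d)$ be independent of everything else, and let $\varphi$ be the $\mathcal N(0,\sigma_n^2)$ density. For bounded continuous $\psi$, computing the joint law of $(g,v^\top g)$ in two ways gives
$$\varphi(t)\,\mathbb E\,\psi\big(tv+(I-vv^\top)g\big)=\mathbb E\big[\psi(g)\,k_g(t)\big]$$
for almost every $t$. Both sides are continuous by dominated convergence, so the identity holds at $t=\pm\mu_f$.

At $t=y\mu_f$, the argument of $\psi$ on the left is a test point of class $y$. Its predictive density relative to the law of $g$ is therefore $k_x(y\mu_f)/\varphi(\mu_f)$. By symmetry and unimodality, $y=\operatorname{sign}(\hat v^\top x)$ maximizes this density. ∎

## Appendix B: Proof of Theorem 4.3

We use the Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015). Let $\Theta$ and $Q$ be compact, let $\psi$ be continuous, and let $G,g,h$ have independent standard Gaussian entries. Define
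$$X=\min_{\theta\in\Theta}\max_{q\in Q}\big[\psi(\theta,q)-q^\top G\theta\big],\qquad Y=\min_{\theta\in\Theta}\max_{q\in Q}\big[\psi(\theta,q)-\|\theta\|g^\top q-\|q\|h^\top\theta\big].$$
Then $\mathbb P(X<c)\le2\mathbb P(Y\le c)$ for all $c$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(X>c)\le2\mathbb P(Y\ge c)$.

**Feasibility.** Write the matrix of signed noise vectors as $G\Sigma^{1/2}$. Let $\mathcal E=\{\Sigma^{1/2}w:\|w\|\le1\}$, and choose $\bar s$ with $\|\Sigma\|_{\rm op}\le\bar s^2$ for all $n$. We treat both methods together. Let $[z]=z$ for logit regularization ($n$ rows), and let $[z]$ be the coordinatewise positive part for cross-entropy ($2n$ rows). For $D\ge0$ and $\theta\in\mathcal E$, put
$$R(D,\theta)=n^{-1/2}\big\|[D\mathbf 1-G\theta]\big\|.$$
If $R(D,\theta)=0$ for some $\theta\in\mathcal E$, then $\|p\|\ge D$. Conversely, $R$ vanishes at $\hat D=\|p\|$ and $\hat\theta=\Sigma^{1/2}p/\|p\|$, with $\hat\theta=0$ if $p=0$. Setting $\hat s=\|\hat\theta\|$, we have $p^\top\Sigma p=\hat D^2\hat s^2$. Also $\hat D=O_P(1)$, since both hulls contain the sample mean.

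Take $\psi=D\mathbf 1^\top q$, and let $Q$ be the unit ball or its nonnegative part, respectively. Then $X=\sqrt n\min_\Theta R$. Provided $g$ has a negative entry, which holds with probability tending to one,
$$Y=\min_{\theta\in\Theta}\Big(\big\|[D\mathbf 1-\|\theta\|g]\big\|-h^\top\theta\Big)_+.$$

**Limits.** Locally uniformly in probability, $n^{-1}\|[D\mathbf 1-sg]\|^2$ converges to
$$H_{\rm LR}(D,s)=D^2+s^2\qquad\text{or}\qquad H_{\rm CE}(D,s)=2\,\mathbb E(D-sZ)_+^2,\quad Z\sim\mathcal N(0,1).$$
Both functions are strictly increasing in each of $D,s\ge0$.

Let $\omega_n(s)=n^{-1/2}\max\{h^\top\theta:\theta\in\mathcal E,\ \|\theta\|\le s\}$. This function is concave and nondecreasing, and lies between $0$ and $s\|h\|/\sqrt n$. It is therefore $\|h\|/\sqrt n$-Lipschitz. Its variance is at most $s^2/n$, by the Gaussian Poincaré inequality. By Arzelà–Ascoli, every subsequence has a further subsequence along which $\omega_n$ converges in probability, uniformly on $[0,\bar s]$, to a deterministic continuous $\omega$. It suffices to argue along such a subsequence.

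**Localization.** For either method, define
$$\mathcal F=\{(D,s)\in[0,\infty)\times[0,\bar s]:\ H(D,s)\le\omega(s)^2\}.$$
This set is compact and contains $(0,0)$. Let $D_*$ be its largest first coordinate.

If $0\le D<D_*$, then $H(D,s)<\omega(s)^2$ for some $s$. With $\Theta=\mathcal E$, the maximizer in $\omega_n(s)$ shows that $Y=0$ with probability tending to one. Letting $c\downarrow0$ in the convex comparison gives $\mathbb P(X>0)\le2\mathbb P(Y>0)\to0$. Hence $\hat D\ge D_*-o_P(1)$.

If $(D_0,s_0)\notin\mathcal F$, then $\sqrt{H(D_0,s)}\ge\omega(s)+2\gamma$ on a closed neighborhood $I$ of $s_0$, for some $\gamma>0$. Apply the first comparison with $\Theta=\{\theta\in\mathcal E:\|\theta\|\in I\}$, if this set is nonempty. With probability tending to one, $R(D_0,\cdot)\ge\gamma$ on $\Theta$. Since $R$ is $\sqrt2$-Lipschitz in $D$, the pair $(\hat D,\hat s)$ then avoids a fixed neighborhood of $(D_0,s_0)$.

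By compactness and tightness, $(\hat D,\hat s)$ lies within $o_P(1)$ of $\mathcal F\cap\{D=D_*\}$. By maximality of $D_*$, the function $\omega^2-H(D_*,\cdot)$ has maximum zero. So the second coordinates of that set are exactly its maximizers.

**Comparison.** Take any point $(D_1,s_1)$ of this limiting set for logit regularization, and any $(D_2,s_2)$ for cross-entropy. It remains to show that $D_2^2s_2^2\le\frac12D_1^2s_1^2$. We may assume $D_2>0$.

Gaussian integration by parts gives $\partial_sH_{\rm CE}(D_2,s)=4s\,\Phi(D_2/s)>2s$ for $s>0$. Hence
$$\Gamma(s)=H_{\rm CE}(D_2,s)-s^2$$
is strictly increasing, with $\Gamma(0)=2D_2^2$. Now $s_1$ maximizes $\omega(s)^2-s^2$, while $s_2$ maximizes $\omega(s)^2-s^2-\Gamma(s)$. This forces $s_2\le s_1$. Finally,
$$D_1^2=\max_s\big(\omega(s)^2-s^2\big)\ge\omega(s_2)^2-s_2^2=\Gamma(s_2)\ge2D_2^2,$$
which proves the first claim.

The accuracy claim follows because $v\mapsto\Phi(\mu_f^2/\sqrt v)$, extended by $1$ at $v=0$, is nonincreasing and uniformly continuous on $[0,\infty)$. ∎
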